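# IDENTIFICATION AND EFFICIENT ESTIMATION OF ADDITIVE MODELS WITH MORE INDICES THAN MOMENTS

Claude

*Autonomous unpublished manuscript*

We study models in which $q$ conditional moments depend, through a link function, on $p$ additive nonparametric indices of covariates with product support. We allow $q<p$ and impose no exclusion restrictions. If the link is known, analytic, and without period, then three covariates with enough support points identify almost every choice of the components up to the affine symmetries of the link, whatever the number of indices. Two covariates need not. If the link is unknown, continuously differentiable, and without flat directions, then $p+1$ continuous covariates are necessary and sufficient to identify almost every choice of smooth components up to an affine map. We also find the sharp number of covariates that identifies all components with slopes in general position. Under further smoothness and tail conditions, a two-step estimator attains the rate $n^{-2/5}$. After normalization it is equivalent in $L^2$ to an oracle that knows the link and the other components.

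## 1. INTRODUCTION

Econometric models often contain more unknown functions than the data supply conditional moments. A heteroskedastic binary choice model has a location and a scale but only one choice probability. A model with partial observability has two decisions but only one outcome. Such models are usually identified by making the indices linear or by excluding covariates from some of them. We ask what can be learned when the indices are assumed only to be additive.

Let $X=(X_1,\dots,X_d)$, and let $Y\in\mathbb R^q$ be a vector of outcomes or of known transformations of an outcome. Suppose that

$$m(x)=E(Y\mid X=x)=F(g(x)),\qquad g(x)=g_0+\sum_{j=1}^d g_j(x_j),\tag{1}$$

where the components $g_j$ take values in $\mathbb R^p$. We call $F:\mathbb R^p\to\mathbb R^q$ the link.

For $p=q=1$ this is the generalized additive model. Stone (1986) shows that its components can be estimated at the univariate rate. Linton (2000) shows that each can be estimated as well as by an oracle that knows the others; see also Horowitz and Mammen (2004) and Yu, Park, and Mammen (2008). Horowitz (2001) and Horowitz and Mammen (2007, 2011) treat an unknown link, for which the uniqueness of the representation goes back to Debreu (1960).

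Several additive indices appear in Yee and Wild (1996) and in Linton (2000, Section 3), who proposes a local method of moments and suggests that the oracle principle should extend to nearly all separable models. His procedure assumes that the moment equations determine $g(x)$ at each $x$ separately. In (1) this calls for an injective link and hence for the order condition $q\ge p$.

For $q<p$, the identification results that we know of concern linear indices (Ichimura and Lee, 1991) or special links. When $F(u)=\sum_l e^{u_l}$, model (1) is a tensor decomposition, and three covariates suffice by the theorem of Kruskal (1977); see Allman, Matias, and Rhodes (2009). Cruickshank, Mohammadi, Nixon, and Tanigawa (2023) give criteria for recovering generic points from polynomial measurements. Two recent preprints (arXiv:2612.09318 and arXiv:2612.38050) study uniqueness for shallow Kolmogorov–Arnold networks, in which $F$ is a sum of univariate functions. Rates for general composite functions are known (Baraud and Birgé, 2014), but they concern $m$ and not the components. Additivity is used for generic identification in a different setting by Ekeland, Heckman, and Nesheim (2004).

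In this paper we show that covariates can take the place of moments. For every known analytic link without period, three covariates identify almost every $g$, so that one regression function can determine any number of indices. The generic form of Kruskal's uniqueness theorem therefore does not depend on multilinearity. For an unknown smooth link without flat directions, the threshold is $p+1$ continuous covariates. If the link has rank $r$, then $2p+1-r$ covariates with slopes in general position always suffice, and this number is sharp. In each case, under the regularity conditions of the Appendix, the oracle principle continues to hold.

Section 2 treats identification, and Section 3 treats estimation and gives examples. The Appendix contains the proofs.

We write $\dot F$ for the $q\times p$ Jacobian of $F$ and put $J(x)=\dot F(g(x))$. The vector $x$ without its $j$th entry is $x_{-j}$. Analytic means real analytic on all of $\mathbb R^p$, null sets are Lebesgue null, and $\Rightarrow$ stands for weak convergence.

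## 2. IDENTIFICATION

### 2.1. Known Link

A period of $F$ is a vector $v\ne0$ with $F(\cdot+v)=F$. A period can be added to $g_1$ on any set without changing $m$, so we exclude periods. The other unavoidable ambiguity comes from the affine symmetries of the link. Define

$$\mathcal G_F=\{T\text{ affine}:F\circ T=F\},\qquad \mathcal A_F=\{\xi\text{ affine}:\dot F(u)\xi(u)=0\text{ for all }u\}.$$

When $F$ has no period, every $T\in\mathcal G_F$ is invertible.

THEOREM 1. *Let $F:\mathbb R^p\to\mathbb R^q$ be analytic and without period, and let $N=12p^2+8p+2$. There is a null set $\mathcal N\subset\mathbb R^{3pN}$, depending only on $F$, with the following property. Let $g=g_1+g_2+g_3$ be additive on a product of three arbitrary sets, and suppose that $(g_j(x_{ji}))_{j\le3,\,i\le N}\notin\mathcal N$ for some points $x_{ji}$. Then*

*(a) every additive $\tilde g$ with $F(\tilde g)=F(g)$ on the product equals $Tg$ for some $T\in\mathcal G_F$;*

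*(b) every additive $\delta$ with $J\delta=0$ on the product equals $\xi(g)$ for some $\xi\in\mathcal A_F$.*

*With two covariates, $p\ge2$, and $F(u)=\sum_l e^{u_l}$, statement (a) fails for every bounded $g$.*

Part (a) is global identification, and the competing function $\tilde g$ need not be continuous or generic. Part (b) is the rank condition needed for estimation. The case $d>3$ is covered by treating $(x_3,\dots,x_d)$ as one covariate. Discrete covariates are allowed.

The proof has two steps. A dimension count shows that a second representation of a generic table can be deformed along with the table. This gives an identity

$$F(a+b+c)=F(H_1(a)+H_2(b)+H_3(c))$$

on an open set. The third argument can then move the sum while the first two stay fixed, which forces the $H_j$ to be affine.

Remark 1. For covariates on intervals, we say that a property holds for *almost every* $g$ if, for some fixed degree, it holds when any given $g$ is perturbed by polynomials of that degree with coefficients outside a null set. This is prevalence in the sense of Hunt, Sauer, and Yorke (1992). By Hermite interpolation, the hypotheses on $g$ in Theorem 1 and in Theorem 2 below hold for almost every $g$. They also hold with probability one under any law that gives the relevant values and slopes a joint density.

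### 2.2. Unknown Link

Now let $x\in[0,1]^d$, and let the $g_j$ be continuously differentiable. We assume that the true link has no flat direction:

$$F\in C^1,\quad\text{and for each }v\ne0,\quad \dot F(u)v\neq0\text{ for almost all }u.\tag{L}$$

An analytic link without period satisfies (L). We say that $g$ is *identified* if, for every $C^1$ link $\tilde F$ and every additive $C^1$ function $\tilde g$ with values in $\mathbb R^p$, the equality $\tilde F(\tilde g)=F(g)$ implies $\tilde g=Tg$ for an invertible affine $T$. In that case $\tilde F\circ T=F$ on the range of $g$.

We prove a slightly stronger property. Let $V(x)$ be the $p\times d$ matrix of slopes $g_j'(x_j)$, and call an interior point $x$ regular if $V(x)$ has rank $p$. Consider the two systems

$$J(x)g_j'(x_j)=\Lambda(x)y_j(x_j),\qquad j=1,\dots,d,\tag{2}$$

$$J(x)y_j(x_j)=\Lambda(x)g_j'(x_j),\qquad j=1,\dots,d.\tag{3}$$

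A solution is a list of continuous functions $y_j:[0,1]\to\mathbb R^p$ that satisfies the system at every regular $x$, for some $q\times p$ matrices $\Lambda(x)$. We call $(F,g)$ *rigid* if every solution of either system has the form $y_j=Ag_j'$ for a single matrix $A$, which is invertible in the case of (2).

Differentiating $F(g)=\tilde F(\tilde g)$ gives (2) with $y_j=\tilde g_j'$. Hence rigidity implies identification. System (3) plays the role of Theorem 1(b).

THEOREM 2. *Let $F$ satisfy (L), and let $d\ge p+1$. There are an integer $N$, depending only on $p$, and a null set $\mathcal N\subset\mathbb R^{2p(p+1)N}$, depending only on $F$, such that $(F,g)$ is rigid whenever*

$$\big(g_j(x_{ji}),\,g_j'(x_{ji})\big)_{j\le p+1,\ i\le N}\notin\mathcal N$$

*for some points $x_{ji}\in(0,1)$. Here the constant $g_0+\sum_{j>p+1}g_j(1/2)$ is absorbed in $g_1$. In particular, almost every $g$ is identified. If $d\le p$, then no nonaffine $g$ is identified.*

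With more covariates, the exceptional set can be replaced by an explicit condition at a single point.

THEOREM 3. *Let $F$ satisfy (L), and let $1\le r\le p$. Suppose that at some interior point $x$ the matrix $J(x)$ has rank at least $r$, and that $V(x)$ has $2p+1-r$ columns of which any $p$ are linearly independent. Then $(F,g)$ is rigid.*

*For every $p$ and $r$ there is an analytic example with $q=r$ and $d=2p-r$ that meets these conditions with $2p-r$ columns, and in which $g$ is not identified.*

Remark 2. When the link has full rank $q\le p$, Theorem 3 replaces the order condition $q\ge p$ by $d+q>2p$. For a scalar outcome there are three regimes. Nonaffine indices are not identified when $d\le p$. They are identified almost everywhere when $d\ge p+1$. They are identified whenever the slopes are in general position when $d\ge2p$.

Remark 3. A representation with fewer indices can be padded with zeros. Thus, under either theorem, $p$ is identified as the smallest number of indices in any $C^1$ representation. Theorem 3 also allows all the $g_j$ to be equal, as in the set functions of Zaheer et al. (2017).

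## 3. EFFICIENT ESTIMATION

### 3.1. Infeasible Procedures

We observe a random sample $(X_i,Y_i)$, $i=1,\dots,n$. The covariates have density $f$ on $[0,1]^d$, and $\Sigma(x)=\operatorname{var}(Y\mid X=x)$. We center the components by $\int g_j=0$ and estimate $g_1$. Case I is that of a known link, and Case II that of an unknown link.

Let $K_h=K(\cdot/h)/h$, let $W(x)$ be a $q\times q$ weight matrix, and write $|e|_W^2=e^\top We$. Following Linton (2000), our standard of comparison is a local linear fit that uses the true link and the true remaining components. We take it in linearized form. Thus $g_1^{o}(t)$ is the value of $\theta_0$ at the minimum of

$$\sum_{i=1}^nK_h(X_{1i}-t)\,\Big|Y_i-m(X_i)+J(X_i)\{g_1(X_{1i})-\theta_0-\theta_1(X_{1i}-t)\}\Big|^2_{W(X_i)}.\tag{4}$$

Under Assumption A of the Appendix, the usual local linear calculation gives, for $0<t<1$,

$$\sqrt{nh}\Big\{g_1^o(t)-g_1(t)-\frac{h^2}{2}\mu_2(K)g_1''(t)\Big\}\Rightarrow N\big(0,\ \|K\|_2^2\,\Psi^{-1}\Omega\Psi^{-1}\big),\tag{5}$$

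where $\mu_2(K)=\int s^2K(s)\,ds$ and, at $x_1=t$,

$$\Psi=\int J^\top WJf\,dx_{-1},\qquad \Omega=\int J^\top W\Sigma WJf\,dx_{-1}.$$

As in Chamberlain (1987), the variance is smallest for $W=\Sigma^{-1}$. It is then proportional to the inverse of

$$\mathcal I(t)=\int J^\top\Sigma^{-1}Jf\,dx_{-1}.$$

The integrand has rank at most $q$, but under our identification conditions the integral has rank $p$.

Remark 4. The information matrix in Theorem 3 of Linton (2000) is here $(\int Jf)^\top(\int\Sigma f)^{-1}(\int Jf)$, with integrals over $x_{-1}$. By the Cauchy–Schwarz inequality it is at most $\mathcal I(t)$, and it is singular when $q<p$.

### 3.2. Feasible Procedures

Marginal integration is not available, because $g(x)$ cannot be recovered from $m(x)$. We begin with penalized least squares, as Horowitz and Mammen (2007) do.

Let $L_1>\|g\|_{C^2}$ and $L_2>\|F\|_{C^{2p}}$ be known bounds, the second norm being taken on the ball of radius $L_1+1$. For a link $F^*$ and an additive $g^*$, put

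$$R=\max\{\|g^*\|_{C^2}/L_1,\ \|F^*\|_{C^{2p}}/L_2\}.$$

In Case I we fix $F^*=F$ and drop the second entry. Let $(\tilde F,\tilde g)$ minimize, to within $1/n$ and subject to $R<1$,

$$\frac1n\sum_{i=1}^n|Y_i-F^*(g^*(X_i))|^2+\frac{n^{-4/5}}{1-R}.\tag{6}$$

Put $\tilde m=\tilde F(\tilde g)$ and $\tilde J=\dot{\tilde F}(\tilde g)$. Our estimator $\hat g_1(t)$ is obtained from (4) on replacing $(m,J,g_1,W)$ by $(\tilde m,\tilde J,\tilde g_1,W_n)$, where $W_n$ estimates $W$.

Let $\mathcal R_j$ be the set of interior points $x_{-j}$ at which the slopes $g_k'(x_k)$, $k\neq j$, span $\mathbb R^p$.

THEOREM 4. *Suppose that Assumption A holds. There are random invertible affine maps $T_n$ with linear parts $A_n$, belonging to $\mathcal G_F$ in Case I, for which the following statements hold.*

*(a) In both cases, $n^{2/5}\|A_n\hat g_1-g_1^o\|_{L^2[0,1]}\to_p0$.*

*(b) In Case I, $n^{2/5}\{A_n\hat g_1(t)-g_1^o(t)\}\to_p0$ for each $t\in(0,1)$, so that $A_n\hat g_1(t)$ satisfies (5). The same holds in Case II if $W$, and $W_n$ with probability tending to one, vanish for $x_{-1}$ outside a fixed compact subset of $\mathcal R_1$.*

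The identification part of Assumption A holds for almost every twice continuously differentiable $g$ in two situations: when $F$ is known, analytic, and without period and $d\ge3$; and when $F\in C^{2p}$ satisfies (L) and $d\ge p+1$. In Case II the theorem says that ignorance of a $p$-dimensional link has no first-order cost. The pilot need not be undersmoothed.

Remark 5. The map $T_n$ only fixes the normalization. It is the identity in Case I when $\mathcal G_F$ is trivial. In Case II, suppose that we normalize by $\int g\psi^\top dx=I_p$ for a known bounded $\psi$ with $\int\psi\,dx=0$. Step 3 of the proof gives $A_n\int\tilde g\psi^\top dx=I_p+o_p(n^{-2/5})$. Hence $A_n$ can be replaced by the observable matrix $(\int\tilde g\psi^\top dx)^{-1}$.

Remark 6. A uniformly consistent estimate of $\Sigma^{-1}$ can be computed by a histogram from $\lfloor\sqrt n\rfloor$ observations that are then set aside. The trimming in Case II of part (b) costs arbitrarily little, because $\mathcal R_1$ has full measure.

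### 3.3. Examples

**Example 1 (gamma regression).** Linton (2000) takes the shape and scale of a gamma distribution to be additive and estimates them from two moments. The mean alone has $F(u)=u_1u_2$. The symmetries of this link are generated by the exchange of the indices and by $(u_1,u_2)\mapsto(\lambda u_1,u_2/\lambda)$. With three covariates, the mean generically determines both functions up to these maps.

**Example 2 (heteroskedastic probit).** Let $F(u)=\Phi(u_1e^{-u_2})$, so that the location and the log scale are additive. The only symmetries are the changes of units $(u_1,u_2)\mapsto(\lambda u_1,u_2+\log\lambda)$. Three covariates generically identify both indices, although every covariate enters each. Two covariates do not, as the identity

$$\alpha_1+\alpha_2=\Big(\frac{\alpha_1}{1+\epsilon\alpha_1}+\frac{\alpha_2}{1-\epsilon\alpha_2}\Big)(1+\epsilon\alpha_1)(1-\epsilon\alpha_2)$$

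shows when applied to bounded location components $\alpha_j(x_j)$. If $\Phi$ is replaced by an unknown distribution function with a continuous positive density, then (L) holds. Three continuous covariates still generically identify the indices up to an affine map.

**Example 3 (partial observability).** The model of Poirier (1980) with independent errors has $F(u)=\Phi(u_1)\Phi(u_2)$. Theorems 1 and 4 apply to additive indices in three covariates. Theorem 2 covers, also with three covariates, any unknown joint error distribution that satisfies (L).

## 4. CONCLUDING REMARKS

Additivity is usually imposed to obtain a fast rate in a model that is already identified. We have shown that it also supplies identification, for very general links, and that the oracle standard can still be met.

There are limits to these results. Theorems 1 and 2 say nothing about a submodel that lies inside the exceptional set, as linear indices may; Theorem 3 has no such restriction. Our asymptotics are for a fixed distribution and need not be uniform near the exceptional set. We have not minimized the number of support points or the smoothness required of an unknown link. Finally, criterion (6) is not convex, and we make no claim about the cost of minimizing it.

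## REFERENCES

Allman, E.S., C. Matias, & J.A. Rhodes (2009) Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37, 3099–3132.

Amir, T., S.J. Gortler, I. Avni, R. Ravina, & N. Dym (2023) Neural injective functions for multisets, measures and graphs via a finite witness theorem. *Advances in Neural Information Processing Systems* 36.

arXiv:2612.09318 (2026) Global identifiability of shallow Kolmogorov–Arnold networks. Preprint.

arXiv:2612.38050 (2026) Uniqueness of shallow Kolmogorov–Arnold networks: Sparse nodes, few inputs, and exact reconstruction. Preprint.

Baraud, Y. & L. Birgé (2014) Estimating composite functions by model selection. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 50, 285–314.

Breiman, L. & J.H. Friedman (1985) Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association* 80, 580–619.

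Chamberlain, G. (1987) Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34, 305–334.

Cruickshank, J., F. Mohammadi, A. Nixon, & S. Tanigawa (2023) Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.

Debreu, G. (1960) Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences, 1959*. Stanford: Stanford University Press.

Ekeland, I., J.J. Heckman, & L. Nesheim (2004) Identification and estimation of hedonic models. *Journal of Political Economy* 112, S60–S109.

Horowitz, J.L. (2001) Nonparametric estimation of a generalized additive model with an unknown link function. *Econometrica* 69, 499–513.

Horowitz, J.L. & E. Mammen (2004) Nonparametric estimation of an additive model with a link function. *Annals of Statistics* 32, 2412–2443.

Horowitz, J.L. & E. Mammen (2007) Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Annals of Statistics* 35, 2589–2619.

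Horowitz, J.L. & E. Mammen (2011) Oracle-efficient nonparametric estimation of an additive model with an unknown link function. *Econometric Theory* 27, 582–608.

Hunt, B.R., T. Sauer, & J.A. Yorke (1992) Prevalence: A translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society* 27, 217–238.

Ichimura, H. & L.-F. Lee (1991) Semiparametric least squares estimation of multiple index models: Single equation estimation. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge: Cambridge University Press.

Kruskal, J.B. (1977) Three-way arrays: Rank and uniqueness of trilinear decompositions. *Linear Algebra and Its Applications* 18, 95–138.

Linton, O.B. (2000) Efficient estimation of generalized additive nonparametric regression models. *Econometric Theory* 16, 502–523.

Poirier, D.J. (1980) Partial observability in bivariate probit models. *Journal of Econometrics* 12, 209–217.

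Rado, R. (1942) A theorem on independence relations. *Quarterly Journal of Mathematics* 13, 83–89.

Sontag, E.D. (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12, 553–583.

Stone, C.J. (1986) The dimensionality reduction principle for generalized additive models. *Annals of Statistics* 14, 590–606.

van der Vaart, A.W. & J.A. Wellner (1996) *Weak Convergence and Empirical Processes.* New York: Springer.

Yee, T.W. & C.J. Wild (1996) Vector generalized additive models. *Journal of the Royal Statistical Society B* 58, 481–493.

Yu, K., B.U. Park, & E. Mammen (2008) Smooth backfitting in generalized additive models. *Annals of Statistics* 36, 228–260.

Zaheer, M., S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, & A. Smola (2017) Deep sets. *Advances in Neural Information Processing Systems* 30.

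## APPENDIX

Let $\varepsilon=Y-m(X)$. The following conditions are used only for Theorem 4.

**Assumption A.**

1. The sample is i.i.d., and $f$ is continuous and positive on $[0,1]^d$. The matrix $\Sigma(x)$ is continuous and positive definite, and $E\{\exp(|\varepsilon|/C_0)\mid X\}\le2$ for some $C_0$.
2. Model (1) holds with $g_j\in C^2[0,1]$ and with the bounds stated in Section 3.2.
3. In Case I, $F$ and $g$ satisfy the hypotheses of Theorem 1, with $(x_3,\dots,x_d)$ as the third covariate. In Case II, $F\in C^{2p}$ satisfies (L), the pair $(F,g)$ is rigid, and each $\mathcal R_j$ has full measure.
4. The kernel $K$ is a symmetric Lipschitz density with bounded support, and $h\asymp n^{-1/5}$.
5. The weights $W$ and $W_n$ are symmetric and positive semidefinite. The weight $W$ is continuous, and $\Psi$ is nonsingular for every $t\in[0,1]$. The weight $W_n$ is independent of the sample, and $\sup_x|W_n-W|\to_p0$.

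When $d\ge p+1$, the sets $\mathcal R_j$ have full measure for almost every $g$, by Fubini's theorem. The proofs use three lemmas, which are stated and proved at the end.

**Proof of Theorem 1.** Write $a_i,b_i,c_i$ for the values of $g_1,g_2,g_3$ at the chosen points. Call the indices $i\le n_0=2p+1$ reference indices.

For almost every $(s_1,\dots,s_{n_0})$, and for all $u,u',v$,

$$F(u+s_i)=F(u'+s_i)\ \text{for all }i\ \Longrightarrow\ u=u',\qquad \dot F(u+s_i)v=0\ \text{for all }i\ \Longrightarrow\ v=0.\tag{A.1}$$

To see this, apply Lemma 1 with no $y$ and with $\omega=(u,u')$ or $\omega=(u,v)$. The equation then holds for $s$ in an open set, and hence for all $s$. Thus $u-u'$, or $v$, is zero or a period.

We define $\mathcal N$ so that, outside it, each of the three reference lists satisfies (A.1) and affinely spans $\mathbb R^p$, and the two applications of Lemma 1 below are valid.

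*Part (a).* Let $\tilde a_i,\tilde b_i,\tilde c_i$ be the corresponding values of the components of $\tilde g$. Let $\omega$ list the reference values of both $g$ and $\tilde g$. It has $D=6pn_0$ entries, and there remain $N-n_0=D+1$ triples $z_i=(a_i,b_i,c_i)$.

For $z=(a,b,c)$ and $y=(\tilde a,\tilde b,\tilde c)$, adjoin $z$ and $y$ to the reference values. Let $E(\omega,z,y)=0$ state that the two resulting tables of values of $F$, each with $(n_0+1)^3$ cells, are equal. Lemma 1 gives an analytic solution $y(z)$ on a product of three balls, with $\omega$ fixed.

Differentiate the equations

$$F(\tilde a(z)+\tilde b_i+\tilde c_1)=F(a+b_i+c_1),\qquad i\le n_0,$$

and stack the results. This gives

$$\tilde M\,\partial_a\tilde a=M,\qquad \tilde M\,\partial_{(b,c)}\tilde a=0,$$

where $M$ and $\tilde M$ have $p$ columns and $M$ is injective by (A.1). Hence $\tilde M$ is injective, $\partial_a\tilde a$ is invertible, and $\tilde a=H_1(a)$ depends on $a$ alone. In the same way, $\tilde b=H_2(b)$ and $\tilde c=H_3(c)$.

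The cell formed by the three adjoined values gives $F(H_1(a)+H_2(b)+H_3(c))=F(a+b+c)$. Differentiating in $a$ and in $b$, we obtain

$$\dot F(a+b+c)\{\dot H_1(a)^{-1}-\dot H_2(b)^{-1}\}=0.$$

Because $c$ ranges over an open set, (L) gives $\dot H_1(a)=\dot H_2(b)$. The same argument applies to the other pairs. Therefore $H_j(u)=Au+t_j$ with a common invertible $A$. The map $Tu=Au+t_1+t_2+t_3$ satisfies $F\circ T=F$ on an open set, and so everywhere.

Replace each $\tilde g_j$ by $A^{-1}(\tilde g_j-t_j)$. This replaces $\tilde g$ by $T^{-1}\tilde g$, preserves all the equations, and turns the solution into $y(z)=z$. For a reference index $i$ we now have $F(\tilde a_i+b+c)=F(a_i+b+c)$ for $b$ in an open set. Since there is no period, $\tilde a_i=a_i$. Likewise $\tilde b_i=b_i$ and $\tilde c_i=c_i$. Finally, for any $x_1$,

$$F(\tilde g_1(x_1)+c_1+b_i)=F(g_1(x_1)+c_1+b_i),\qquad i\le n_0,$$

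so $\tilde g_1=g_1$ by (A.1). The other two components are treated in the same way.

*Part (b).* Let $\omega$ list the reference values of $g$ and of $\delta$, the latter denoted by $\alpha_i,\beta_i,\gamma_i$. Apply Lemma 1 to the equations $\dot F(a+b+c)(\alpha+\beta+\gamma)=0$ on the enlarged table, with $y=(\alpha,\beta,\gamma)$.

By (A.1), the equations $\dot F(a+b_i+c_1)(\alpha+\beta_i+\gamma_1)=0$ determine $\alpha$ from $a$. Thus the analytic solution has the form $(\alpha(a),\beta(b),\gamma(c))$. Differentiate the equation for the three adjoined values in the direction $(v,-v,0)$, which leaves $a+b+c$ fixed. We get

$$\dot F(a+b+c)\{\dot\alpha(a)-\dot\beta(b)\}v=0.$$

Varying $c$, and arguing symmetrically, we find that the three functions are $Bu+t_j$ with a common $B$. By analyticity, $\xi(u)=Bu+t_1+t_2+t_3$ belongs to $\mathcal A_F$.

Subtract $Bg_j+t_j$ from $\delta_j$. Then $\dot F(a_i+b+c)\alpha_i=0$ on an open set, and similarly for $\beta_i$ and $\gamma_i$, so all the reference values vanish. Now (A.1) gives $\delta=0$.

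*Two covariates.* With $\alpha=\exp g_1$ and $\beta=\exp g_2$ taken entrywise, $m=\sum_l\alpha_l(x_1)\beta_l(x_2)$. Replace $\alpha_1$ by $\alpha_1+\epsilon\alpha_2$ and $\beta_2$ by $\beta_2-\epsilon\beta_1$. For small $\epsilon$ this preserves $m$ and positivity, so there are infinitely many representations. But $\mathcal G_F$ contains only permutations, by the linear independence of exponentials. ■

**Proof of Theorem 2.** If $d\le p$, take $\tilde g(x)=(x,0)$, and let $\tilde F$ be a $C^1$ extension of $m$ that ignores the last $p-d$ arguments. If $g$ were identified, it would be affine.

For $d\ge p+1$ and $p=1$, the claim follows from Theorem 3, whose proof is independent of this one. So let $p\ge2$, and fix $x_j=1/2$ for $j>p+1$.

Put $D=2p^2(p+1)$ and $N=p(D+2)$. Divide $\{1,\dots,N\}$ into blocks $B_*,B_0,\dots,B_D$ of size $p$. Let $a_{ji}$ and $v_{ji}$ be the values and the slopes. For $\iota\in\{1,\dots,N\}^{p+1}$, put $J_\iota=\dot F(\sum_ja_{j\iota_j})$. Almost every $(a,v)$ has two properties:

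(i) any $p$ of the $v_{ji}$ are linearly independent;

(ii) if one entry of $\iota$ runs through a block while the others are fixed, the matrices $J_\iota$ have no common null vector.

Property (ii) holds because, by (L) and Fubini's theorem, each further point almost surely lowers the dimension of a nonzero common kernel.

On the grid, systems (2) and (3) give, respectively,

$$J_\iota v_{j\iota_j}=\Lambda_\iota y_{j\iota_j}\qquad\text{and}\qquad J_\iota y_{j\iota_j}=\Lambda_\iota v_{j\iota_j},\qquad j\le p+1.\tag{A.2}$$

We claim that, for almost every $(a,v)$, each solution of either finite system satisfies $y_{ji}=Av_{ji}$ for all $j\le p+1$ and all $i$ in some block, with $A$ invertible for the first system. By the Tarski–Seidenberg theorem this is a semialgebraic condition on $((J_\iota),v)$, so it defines a Borel set of $(a,v)$. It is therefore enough to fix an $a$ satisfying (ii) and to prove the claim for almost every $v$.

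Let $\omega$ list the $v_{ji}$ and $y_{ji}$ with $i\in B_*$; it has $D$ entries. Let $z_b$ list the $v_{ji}$ with $i\in B_b$. Let $E_b=0$ be the equations (A.2) with $\iota\in(B_*\cup B_b)^{p+1}$. Their remaining unknowns are the matrices $\Lambda_\iota$ and the $y_{ji}$ with $i\in B_b$.

By Lemma 1, there is a $b$ for which the solution extends analytically as $z_b$ ranges over a product of small balls, with $\omega$ fixed. We take the balls small enough that (i) persists. The claim now follows in three steps.

First, any $p$ of the $p+1$ equations for $\iota$ determine $\Lambda_\iota$. For the second system this is (i). For the first, suppose that $\sum_{j\ne l}\lambda_jy_{j\iota_j}=0$. Then $J_\iota\sum_{j\neq l}\lambda_jv_{j\iota_j}=0$ for every $\iota_l\in B_*$, and so $\lambda=0$ by (ii) and (i).

Second, fix $\iota_j=i\in B_b$ and let the other entries range over $B_*$. The matrices $\Lambda_\iota$ are then determined by $\omega$, so they are constant. Stacking gives $\mathbf Jv_{ji}=\boldsymbol\Lambda y_{ji}$ or $\mathbf Jy_{ji}=\boldsymbol\Lambda v_{ji}$, with $\mathbf J$ injective. In the first case $\boldsymbol\Lambda$ is also injective, because it has $p$ columns and $v_{ji}$ fills an open set. Hence $y_{ji}=H_{ji}v_{ji}$ for a constant matrix $H_{ji}$, invertible in the first case.

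Third, let $\iota\in B_b^{p+1}$. By the first two steps, $\Lambda_\iota$ is a function of $(v_{j\iota_j})_{j\ne l}$ for each choice of $l$. It is therefore constant. It follows that, for every $j$, $\Lambda_\iota=J_\iota H_{j\iota_j}^{-1}$ in the first system and $\Lambda_\iota=J_\iota H_{j\iota_j}$ in the second. Compare two values of $j$ while a third entry of $\iota$ runs through $B_b$, which is possible because $p+1\ge3$. By (ii), all the $H_{ji}$ equal one matrix $A$. This proves the claim.

Return to a solution of (2) or (3). Fix $j\le p+1$ and $i\in B_b$. Let $x_j$ be close to $x_{ji}$, and let the other $p$ coordinates range over their points in $B_b$. Their equations give $\Lambda(x)=J(x)A^{-1}$ or $\Lambda(x)=J(x)A$. Thus $J(x)$ annihilates $g_j'(x_j)-A^{-1}y_j(x_j)$ or $y_j(x_j)-Ag_j'(x_j)$, respectively. By (ii) and continuity these matrices have no common null vector. Hence $y_j=Ag_j'$ near $x_{ji}$, and Lemma 2 completes the proof. ■

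**Proof of Theorem 3.** The hypotheses persist on an open box about $x$. Take a solution of (2) or (3), and put $e_j=(g_j'(x_j),y_j(x_j))\in\mathbb R^{2p}$. At each point of the box, all the $e_j$ lie in the kernel of a linear map of rank at least $r$. The $2p+1-r$ selected vectors are therefore linearly dependent.

We use the minimal dependent set argument familiar from the theory of independent transversals (Rado, 1942). Among the selected indices, choose a minimal set $S$ for which $(e_j)_{j\in S}$ is dependent throughout some open sub-box. By minimality we can shrink that box until every proper subset is independent throughout it.

The span $\mathcal E$ of $(e_j)_{j\in S}$ is then unchanged if any one vector is omitted. So it depends on no single coordinate, and it is constant on the box. Since any $p$ of the slopes are independent, $|S|\ge p+1$, and $\mathcal E$ projects onto the first factor $\mathbb R^p$. Also, $g$ maps the box onto an open set.

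For system (2), every $(v,y)\in\mathcal E$ satisfies $J(x)v=\Lambda(x)y$ throughout the box. By (L), $y=0$ implies $v=0$. Hence $\dim\mathcal E=p$, and $\mathcal E$ is the graph of an invertible matrix $A$. For system (3), $v=0$ implies $y=0$, so $\mathcal E$ is again the graph of a matrix $A$. Lemma 2 gives rigidity.

For the example, let $d=2p-r$ and

$$g_j(x_j)=\big(\log(k+x_j)\big)_{k=1}^{p},\qquad \tilde g_j(x_j)=\big(\log(k+x_j)\big)_{k=p+1}^{2p}.$$

Put $w_k=\prod_{k'\le2p,\,k'\ne k}(k-k')^{-1}$. For $0\le l<r$, the monic polynomial $s^l\prod_j(s+x_j)$ has degree at most $2p-1$. Its divided difference at $1,\dots,2p$ is

$$\sum_{k=1}^{2p}w_kk^l\prod_{j=1}^d(k+x_j)=\mathbf 1\{l=r-1\}.$$

Thus $F(g)=\tilde F(\tilde g)$, where

$$F_l(u)=\sum_{k=1}^pw_kk^le^{u_k},\qquad \tilde F_l(u)=\mathbf 1\{l=r-1\}-\sum_{k=1}^pw_{p+k}(p+k)^le^{u_k}.$$

Both links satisfy (L), and they have rank $r$ everywhere by the Vandermonde determinant. When the $x_j$ are distinct, any $p$ slopes form a nonsingular Cauchy matrix. Yet $\tilde g$ is not an affine function of $g$, because the functions $1/(k+x_1)$ are linearly independent. ■

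**Proof of Theorem 4.** Write $P_n$ and $P$ for sample and population means, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(f)$. In Case I put $\mathcal G=\mathcal G_F$ and $\mathcal A=\mathcal A_F$. In Case II let both be the set of all affine maps. For an additive $\delta$, let $\delta_j$ be its centered $j$th component, and put $\delta_{-j}=\delta-\delta_j$. We condition on $W_n$.

We use three facts from van der Vaart and Wellner (1996). First, a bounded set in $C^s$ on a $k$-dimensional ball has supremum-norm entropy $O(\epsilon^{-k/s})$ (Theorem 2.7.1). Hence the functions $m^*=F^*(g^*)$ with $R<1$ have entropy $O(\epsilon^{-1/2})$, and the functions $\dot F^*(g^*)$ have entropy $O(\epsilon^{-1})$.

Second, let $\ell(m^*)=|Y-m^*|^2-|Y-m|^2$. The bracketing inequality in the Bernstein norm (Lemma 3.4.3), together with A1, gives

$$E\sup_{\|m^*-m\|\le\eta}|(P_n-P)\ell(m^*)|\le Cn^{-1/2}\eta^{3/4},\qquad \eta\ge n^{-2/5}.\tag{A.3}$$

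Third, let $\mathcal W$ be a uniformly bounded class with supremum-norm entropy $O(\epsilon^{-1})$, and let $\zeta$ be square integrable. Theorem 2.14.1, applied with the envelope $\eta|\zeta|$, gives

$$E\sup_{w\in\mathcal W,\ \sup|w|\le\eta}|(P_n-P)w\zeta|^2\le C\eta\,E\zeta^2/n.\tag{A.4}$$

*Step 1: the rate of the pilot.* Comparison with the truth in (6) gives

$$P_n\ell(\tilde m)+\frac{n^{-4/5}}{1-R}\le Cn^{-4/5},$$

where $R$ is evaluated at the pilot. Since $P\ell(m^*)=\|m^*-m\|^2$, applying (A.3) on dyadic shells yields $\|\tilde m-m\|=O_p(n^{-2/5})$. A second application gives $P_n\ell(\tilde m)=O_p(n^{-4/5})$, and so $1/(1-R)=O_p(1)$.

*Step 2: alignment.* Let $T_n$ minimize $\|T\tilde g-g\|$ over the closed set $\mathcal G$. If there is no invertible minimizer, take the identity. Put

$$\bar g=T_n\tilde g,\quad \bar F=\tilde F\circ T_n^{-1},\quad \bar J=\tilde JA_n^{-1},\quad \delta=\bar g-g,\quad \phi=(\bar F-F)\circ g.$$

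In Case I, $\phi=0$.

Consider any deterministic sequence of candidates with $R<1$ whose regression functions converge to $m$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to a representation $(F_\infty,g_\infty)$ of $m$. By identification, $g=Tg_\infty$ for an invertible $T\in\mathcal G$. The range of $g$ lies in no hyperplane, so the minimizing maps converge to $T$.

In Case II, $F_\infty\circ T^{-1}$ agrees with $F$ on the range of $g$. Their derivatives agree there too, because regular points are dense and so the range is the closure of its interior. It follows that $T_n$ and $T_n^{-1}$ lie in a fixed compact set with probability tending to one, and that

$$\sup_x\big(|\delta|+|\phi|+|\bar J-J|\big)=o_p(1).\tag{A.5}$$

On this event, $\tilde m$, $\bar g$, $\bar J$, $\delta_1$, and polynomials in their entries belong to fixed classes to which (A.4) applies. Taylor's theorem gives

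$$\tilde m-m=\bar J\delta+\phi+O(|\delta|^2).\tag{A.6}$$

The flow of any $\xi\in\mathcal A$ lies in $\mathcal G$. The first-order condition for $T_n$ is therefore $\langle\delta,\xi(\bar g)\rangle=0$, so that $\langle\delta,\xi(g)\rangle=O(\|\delta\|^2)$. Lemma 3(b), with (A.5) and (A.6), now gives

$$\|\delta\|+\|\phi\|=O_p(n^{-2/5}).\tag{A.7}$$

*Step 3: linear functionals of the pilot error.* Fix an additive polynomial $e$ with values in $\mathbb R^p$ and a polynomial $\varphi:\mathbb R^p\to\mathbb R^q$, with $\varphi=0$ in Case I. Perturb the pilot to

$$(\tilde F+\tau\varphi\circ T_n,\ \tilde g+\tau A_n^{-1}e),\qquad \tau=\pm n^{-1/2}.$$

By Step 1, this pair is admissible with probability tending to one, and the penalty changes by $O_p(n^{-4/5}|\tau|)$. The regression function changes by $\tau\bar\psi+O_p(\tau^2)$ uniformly, where $\bar\psi=\bar Je+\varphi(\bar g)$.

Approximate minimality in (6) implies $P_n(Y-\tilde m)^\top\bar\psi=O_p(n^{-1/2})$. By (A.4), $\langle\tilde m-m,\bar\psi\rangle=O_p(n^{-1/2})$. Using (A.5)–(A.7), we conclude that

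$$\langle J\delta+\phi,\ Je+\varphi(g)\rangle=o_p(n^{-2/5}),\qquad \langle\delta,\xi(g)\rangle=o_p(n^{-2/5}).$$

Regard the left sides as functionals on the Hilbert space $\mathbb H$ of Lemma 3. By the density of polynomials and Lemma 3(b), they have no common null vector. They therefore span a dense subspace of the dual. Together with (A.7), this shows that every fixed bounded linear functional of $(\delta,\phi)$ is $o_p(n^{-2/5})$. By finite-rank approximation, so is the image of $(\delta,\phi)$ under any fixed compact operator into $L^2[0,1]$ or $C[0,1]$.

*Step 4: the local fit.* Put

$$Z=\big(1,(X_1-t)/h\big)\otimes I_p,\qquad b_t=g_1(X_1)-g_1(t)-g_1'(t)(X_1-t),\qquad \rho=\tilde m-m-\bar J\delta_1.$$

Since $\tilde J=\bar JA_n$, the error $A_n\hat g_1(t)-g_1(t)$ is the first block of

$$\big(P_nK_hZ^\top\bar J^\top W_n\bar JZ\big)^{-1}\,P_nK_hZ^\top\bar J^\top W_n(\varepsilon+\bar Jb_t-\rho).\tag{A.8}$$

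The oracle error is the same expression with $(J,W,0)$ in place of $(\bar J,W_n,\rho)$. Call a function of $t$ negligible if it is $o_p(n^{-2/5})$ in $L^2[0,1]$ and, under the conditions of part (b), also at each fixed $t$.

Kernel averages of fixed bounded functions converge to their means uniformly in $t$. Hence $\sup_tP_nK_h=O_p(1)$, and by A5 the smallest eigenvalue of the oracle matrix is bounded away from zero uniformly in $t$, with probability tending to one. By (A.5), the two matrices differ uniformly by $o_p(1)$. The oracle's second factor is $O_p(n^{-2/5})$, both pointwise and in $L^2$. It remains to compare the second factors.

The terms in $b_t$ differ by $o_p(h^2)$ uniformly. The terms in $\varepsilon$ differ by the kernel average of

$$(\bar J-J)^\top W_n\varepsilon+J^\top(W_n-W)\varepsilon.$$

The second part is negligible by its variance. For the first, use (A.4) and (A.5) with $\eta\to0$ slowly. The multipliers have second moments $O(1/h)$ uniformly in $t$, so this part is $o_p((nh)^{-1/2})$ pointwise and in $L^2$. The same argument shows that $(P_n-P)K_hZ^\top\bar J^\top W_n\rho$ is negligible.

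Only $PK_hZ^\top\bar J^\top W_n\rho$ is left. By (A.5) and (A.6), uniformly in $x$,

$$\bar J^\top W_n\rho=J^\top W(J\delta_{-1}+\phi)+o_p(1)\,(|\delta_{-1}|+|\phi|)+O_p(|\delta|^2).$$

The leading term contributes a kernel average of $\Gamma_1(\delta,\phi)$, the operator of Lemma 3 with $w=J^\top Wf$. It is negligible by Step 3 and Lemma 3(a). The other terms are $o_p(n^{-2/5})$ in $L^2$ by (A.5) and (A.7), because kernel averaging is bounded on $L^2$. This proves (a).

At a fixed $t$, we have $PK_h|\delta_{-1}|\le C\|\delta\|$ and $PK_h|\delta|^2\le C\|\delta\|^2/h=O_p(n^{-3/5})$. In Case II the term in $|\phi|$ is present only on the compact set that supports the weights. There (A.9) below bounds its kernel average by $C\|\phi\|$. This proves (b). ■

We now give the lemmas. Without the variable $y$, Lemma 1 is the dimension count of Sontag (2002); see also Amir et al. (2023). We need the version in which each equation has its own auxiliary unknown.

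LEMMA 1. *For $i=0,\dots,D$, let $E_i(\omega,z,y)$ be a vector-valued analytic function on $\mathbb R^D\times\mathbb R^k\times\mathbb R^l$. Almost every $(z_0,\dots,z_D)$ has the following property. Whenever $\omega,y_0,\dots,y_D$ satisfy $E_i(\omega,z_i,y_i)=0$ for all $i$, there are an index $i$ and an analytic function $y(\cdot)$ on a neighborhood of $z_i$ such that $y(z_i)=y_i$ and $E_i(\omega,z,y(z))=0$.*

**Proof of Lemma 1.** We first show that $\{E_i=0\}$ is a countable union of analytic submanifolds $M$ on each of which the projections to $\omega$ and to $(\omega,z)$ have constant ranks $r_1$ and $r_2$. We prove this for the part of the zero set inside any analytic submanifold, by induction on the dimension of that submanifold.

Work in a connected chart. If $E_i$ vanishes identically there, keep the open set on which both ranks are maximal. Otherwise keep nothing. In either case, what remains lies in the zero set of a nonzero analytic function $\kappa$. At each zero of $\kappa$, some derivative $\partial^\alpha\kappa$ vanishes and has nonzero gradient. The remainder is thus covered by countably many hypersurfaces, to which the induction applies.

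Suppose that $r_2-r_1=k$. Each fiber of $M$ over $\omega$ is then a manifold on which the projection to $z$ has rank $k$. A local section through the given point is the required function $y(\cdot)$.

Suppose instead that $r_2-r_1<k$. By the constant rank theorem, $z$ is locally on $M$ an analytic function of $r_1$ coordinates of $\omega$ and $r_2-r_1$ of its own coordinates. So $M$ is covered by countably many patches on which $z=\zeta(\omega,s)$, with $s\in\mathbb R^{k-1}$ and $\zeta$ analytic on an open set.

A list $(z_0,\dots,z_D)$ that lacks the stated property therefore lies in the image of one of countably many maps

$$(\omega,s_0,\dots,s_D)\mapsto\big(\zeta_0(\omega,s_0),\dots,\zeta_D(\omega,s_D)\big).$$

The domain has dimension $D+(D+1)(k-1)=(D+1)k-1$. Each image is therefore null. ■

LEMMA 2. *Let $F$ satisfy (L), and let $(y_j)$ solve (2) or (3). Suppose that for $p+1$ indices $j$ we have $y_j=Ag_j'$ on open intervals $I_j\subset(0,1)$, with $A$ invertible in the case of (2). Suppose also that any $p$ of these slopes are linearly independent throughout $\prod I_j$. Then $y_k=Ag_k'$ on $[0,1]$ for every $k$.*

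**Proof of Lemma 2.** Fix $k$ and $x_k\in(0,1)$. Let $p$ of the given coordinates, other than $k$, range over their intervals, and fix the rest at interior values. These points are regular, and $g(x)$ fills an open set.

The $p$ equations give $\Lambda(x)=J(x)A^{-1}$ for (2) and $\Lambda(x)=J(x)A$ for (3). The $k$th equation then says that $J(x)$ annihilates the fixed vector $g_k'(x_k)-A^{-1}y_k(x_k)$ or $y_k(x_k)-Ag_k'(x_k)$, respectively. This vector is zero by (L). Continuity covers the endpoints. ■

For the last lemma, let $\mathbb H$ be the Hilbert space of pairs $(\delta,\phi)$ of square integrable functions of $x$, where $\delta$ is additive with values in $\mathbb R^p$. In Case I we require $\phi=0$. In Case II we require $\phi=\varphi\circ g$ for a Borel function $\varphi$ with values in $\mathbb R^q$. Let $\Pi$ be the orthogonal projection on $\{\xi(g):\xi\in\mathcal A\}$. For a continuous matrix function $w$, define

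$$\Gamma_j(\delta,\phi)(x_j)=\int w(x)\{J(x)\delta_{-j}(x_{-j})+\phi(x)\}\,dx_{-j}.$$

The use of compactness in additive models goes back to Breiman and Friedman (1985). Part (a) expresses the local orthogonality noted by Linton (2000).

LEMMA 3. *Suppose that A1–A3 hold.*

*(a) The operator $\Gamma_j:\mathbb H\to L^2[0,1]$ is compact. It is also compact into $C[0,1]$ in Case I, and in Case II when $w$ vanishes for $x_{-j}$ outside a compact subset of $\mathcal R_j$.*

*(b) There is a constant $C$ such that $\|\delta\|+\|\phi\|\le C(\|J\delta+\phi\|+\|\Pi\delta\|)$ on $\mathbb H$.*

**Proof of Lemma 3.** *Part (a).* The term in $\delta_{-j}$ is an integral operator with a continuous kernel, so only the term in $\phi$ needs attention. We may argue entrywise and use Lebesgue measure.

Let $\nu$ be the image of Lebesgue measure under $g$. The map $g_{-j}=g-g_j$ is a submersion almost everywhere. Hence, for bounded $\chi$, the image of $\chi(x_{-j})\,dx_{-j}$ under $g_{-j}$ has a density $\pi_\chi\in L^1(\mathbb R^p)$.

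By uniform approximation with sums of products, we may take $w=\chi(x_{-j})$. The operator is then

$$\Gamma\varphi(t)=\int\pi_\chi(u-g_j(t))\varphi(u)\,du.$$

Let $Q_k$ denote averaging over $k$ equal subintervals of $[0,1]$. The operators $(I-Q_k)\Gamma$ are uniformly bounded from $L^1(\nu)$ to $L^1$. Their norms from $L^\infty(\nu)$ to $L^\infty$ tend to zero, because translation is continuous in $L^1$. By the Riesz–Thorin theorem, their norms on $L^2$ tend to zero. Thus $\Gamma$ is compact.

Now let $\mathcal C\subset\mathcal R_j$ be compact, and put $\mathcal D=g_j([0,1])+g_{-j}(\mathcal C)$. Near any point of $\mathcal C$, we can use $g_{-j}$ as $p$ of the coordinates of a $C^2$ chart. This has two consequences.

First, if $\chi$ is bounded and supported in $\mathcal C$, then $\sup|\pi_\chi|\le C\sup|\chi|$. Moreover, $\pi_\chi$ is continuous when $\chi$ is continuous, and it is $C^1$ when $\chi$ is $C^1$.

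Second, the density $\pi_1$ is bounded below on a neighborhood of $g_{-j}(\mathcal C)$. By the uniform continuity of $g_j$, the density $\int_0^1\pi_1(u-g_j(t))\,dt$ of $\nu$ is then bounded below on $\mathcal D$. Consequently

$$\sup_{x_j}\int_{\mathcal C}|\phi(x)|^2dx_{-j}\le C\int_{\mathcal D}|\varphi(u)|^2du\le C'\|\phi\|^2.\tag{A.9}$$

If $w$ vanishes off $\mathcal C$, the kernel $\pi_{w(t,\cdot)}(u-g_j(t))$ is jointly continuous and supported in $u\in\mathcal D$. Together with (A.9), this gives compactness into $C[0,1]$.

*Part (b).* The continuous matrix $M_j(x_j)=\int J^\top J\,dx_{-j}$ is positive definite for every $x_j$. This follows from (A.1) in Case I and from (L) in Case II.

We first show that $J\delta+\phi=0$ almost everywhere implies $\delta=\xi(g)$ for some $\xi\in\mathcal A$. In Case I we have $M_j\delta_j=-\int J^\top J\delta_{-j}\,dx_{-j}$. Each $\delta_j$ therefore has a continuous version, and Theorem 1(b) applies.

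In Case II, choose a smooth nonzero $\chi\ge0$ with compact support in $\mathcal R_j$. Then

$$\Big(\int\chi J^\top J\,dx_{-j}\Big)\delta_j(x_j)=-\int\chi J^\top J\delta_{-j}\,dx_{-j}-\int\pi_\chi(u-g_j(x_j))\dot F(u)^\top\varphi(u)\,du.$$

The matrix on the left is $C^1$, and it is positive definite by (L). The right side is $C^1$ by (A.9). So $\delta$ has a $C^1$ version.

Near a regular point, use $g$ as $p$ of the coordinates. The $C^1$ function $J\delta$ equals a function of $g$ almost everywhere, so it is locally a $C^1$ function of $g$. Differentiate in $x_j$. Every term other than $J\delta_j'$ is a matrix not depending on $j$ applied to $g_j'$. This is system (3) with $y_j=\delta_j'$. By rigidity, $\delta$ is an affine function of $g$.

Suppose now that (b) fails. Then there are $(\delta^n,\phi^n)$ with $\|\delta^n\|+\|\phi^n\|=1$, $J\delta^n+\phi^n\to0$, and $\Pi\delta^n\to0$. By what we have just shown, every weak limit point is zero. By part (a) with $w=J^\top$,

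$$M_j\delta^n_j=\int J^\top(J\delta^n+\phi^n)\,dx_{-j}-\Gamma_j(\delta^n,\phi^n)\to0\quad\text{in }L^2.$$

Thus the centered components of $\delta^n$ tend to zero. Its constant term does so by weak convergence. Hence $\delta^n\to0$, and then $\phi^n\to0$, which is a contradiction. ■
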